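\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb{P}} \def\Q{\mathbb{Q}} \def\E{\mathbb{E}}
\def\R{\mathbb{R}} \def\C{\mathbb{C}} \def\G{\mathbb{G}}
\def\Gc{\mathcal{G}} \def\Hc{\mathcal{H}} \def\Cc{\mathcal{C}}
\def\Pc{\mathcal{P}} \def\Bc{\mathcal{B}} \def\Dc{\mathcal{D}}
\def\Tc{\mathcal{T}} \def\Kc{\mathcal{K}} \def\Ec{\mathcal{E}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Indifference pricing by iterated mean variance hedging when bonds jump at default}
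\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare exponential utility indifference pricing with mean variance hedging when the traded bonds jump at the defaults of any number of firms. The coefficients and risk premia are bounded, the covariance is nondegenerate, and the model need not be Markovian. Assume that the exposure of the bonds to the Brownian factors can be traded separately from their other exposures. For a $[0,1]$-valued claim on the factors and the defaults, we prove that the indifference price and hedge are power series in the risk aversion. Their terms are mean variance prices and hedges under the minimal entropy martingale measure. The radius of convergence is at least $\pi/\kappa$, where $\kappa$ bounds the imbalance of the minimal linear relations between the default losses of the bonds. After a change of variable the series converge for every risk aversion, and the error bound for the price depends on the market only through $\kappa$. For every constant exposure matrix of an incomplete market, the worst-case radius is exactly $\pi/\kappa$ if the separation holds, and zero if it fails. Finally, in a two-firm Markov model with finite $\kappa$, the price of a bounded claim on the bond itself is analytic if the payoffs are Lipschitz in the log-price, and can fail to be analytic if they are only continuous.
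\end{abstract}

\textbf{MSC Classification (2020):} 91G40, 91G10, 60H10, 30C80.

\section*{Introduction}

When the debt of a firm is not traded, a claim exposed to its default has to be hedged with a proxy, such as a bond of another firm which loses value at that default. The market is incomplete and the price depends on a criterion. The two usual criteria are exponential utility indifference (Rouge and El Karoui \cite{RE}, Delbaen et al.\ \cite{six}) and mean variance hedging (Schweizer \cite{Sch}). Goutte and Ngoupeyou \cite{GN} study both for two firms and one bond. They treat the first by Hamilton--Jacobi--Bellman equations in a Markov model, and turn to the second in order to leave the Markov framework. Under several defaults, the first criterion leads to backward stochastic differential equations (BSDE) with quadratic and exponential terms; see Jiao, Kharroubi and Pham \cite{JKP}. The second is an orthogonal projection. We ask when the linear problem is enough to solve the nonlinear one.

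The two problems are known to agree for vanishing risk aversion. Mania and Schweizer \cite{MS} prove that the indifference hedge converges to the quadratic hedge under the minimal entropy martingale measure when the filtration is continuous. Becherer \cite{Bec} allows jumps in the filtration, with continuous asset prices. Kallsen and Rheinl\"ander \cite{KR} obtain the first-order price correction for semimartingales, following Kramkov and S\^\i rbu \cite{KS}, and M\'enass\'e and Tankov \cite{MT} bound its error in L\'evy models. At higher order, Kramkov and Pulido \cite{KP} expand purely quadratic Brownian BSDEs in power series when the terminal value is small. Mostovyi, S\^\i rbu and Zariphopoulou \cite{MSZ} prove analyticity in the initial wealth under a stochastic dominance condition, and show that it can fail otherwise. These results do not tell us whether the expansion converges when the bonds jump.

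We show that the answer is governed by the linear algebra of the default losses. To each firm corresponds the vector of the jumps of the traded bonds at its default. Let $\kappa\ge1$ bound the imbalance of the minimal linear relations between these vectors (Definition \ref{def:circuit} and Assumption \ref{ass:sep}). For one bond which falls at each default, $\kappa$ is the ratio of the largest loss to the smallest one. We work with bounded nondegenerate coefficients, and we assume that the exposure to the Brownian factors on which the claim and the coefficients depend can be traded separately. For a claim with values in $[0,1]$, the indifference price is then holomorphic in the risk aversion $\delta$ on the strip
$$|\im\delta|<\pi/\kappa ,$$
and its Taylor coefficients are the prices in a sequence of mean variance hedging problems. The first $N$ of these problems give the price at any $\delta>0$ with an error of at most $w^N/(2(1-w))$, where $w=\tanh(\kappa\delta/4)$ (Theorem \ref{thm:main}). The horizon, the intensities and the risk premia do not enter these bounds.

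Neither the constant nor the separation can be improved. For each constant exposure matrix of an incomplete market we compute the smallest radius of convergence over intensities and claims. It equals $\pi/\kappa$ under separation and zero otherwise (Theorem \ref{thm:sharp}). The second case occurs in the Markov model of \cite{GN} when the claim is a continuous function of the bond. In that model, with $\kappa$ finite, we recover analyticity on an explicit domain for payoffs which are Lipschitz in the log-price (Theorem \ref{thm:markov}). We do not claim that this last domain is optimal.

For complex $\delta$ the BSDE becomes a two-dimensional quadratic system, and such systems may have no solution (Frei and dos Reis \cite{FR}). Jumps add a second difficulty: the generator is itself the value of an entropic optimization problem, and it has complex branch points. (The algebraic geometry of such problems is studied in \cite{STVR}.) We locate a tube free of singularities with two classical tools, the decomposition of a vector into circuits \cite{Roc} and Jacobi's formula for weighted least squares \cite{BT}. Our constant $\kappa$ is a variant of the circuit imbalance used in linear programming \cite{ENV}. We then prove that the equation contracts the hyperbolic metric of a strip. This idea comes from the theory of holomorphic semigroups \cite{BP}, and it replaces the comparison theorem.

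The first section describes the model. The second one solves the complex BSDE in the general framework, deduces the mean variance expansion and shows that it is sharp. The third one treats claims on the bond in the Markov framework. The Appendix contains the analysis of the generator.

\section{The defaultable model}

Fix $T>0$ and a filtered probability space $(\Omega,\G=(\Gc_t)_{t\le T},\P)$ satisfying the usual conditions, with $\Gc_0$ trivial. It carries a multidimensional Brownian motion $W$, called the \emph{factors}, and counting processes $H^1,\dots,H^m$ without common jumps and with bounded predictable intensities $\lambda^i\ge0$. The main example is $H^i_t=1_{\{\tau^i\le t\}}$, where $\tau^i$ is the default time of firm $i$. We put $M^i=H^i-\int\lambda^i\,dt$ and assume that every $\G$-local martingale is a constant plus a stochastic integral with respect to $W$ and $M$. The defaults need not be ordered.

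We also allow a Brownian motion $W'$ independent of $\Gc_T$, called the \emph{noise}. It moves the bonds but not the coefficients. The investor observes $\G$ and $W'$. Either of $W$ and $W'$ may be absent.

\subsection{Dynamics of the bonds}

The discounted returns of the $d$ traded assets are
\begin{equation}\label{eq:R}
dR_t=\mu_t\,dt+\sigma_t\,dW_t+\nu_t\,dW'_t+\gamma_t\,dM_t ,
\end{equation}
where $\mu,\sigma,\nu,\gamma$ are bounded and $\G$-predictable. We write $\gamma^i$ and $\nu^j$ for the columns of $\gamma$ and $\nu$. A strategy $\vartheta$ is admissible if it is predictable for the investor and $\E\int_0^T|\vartheta_t|^2dt<\infty$. Its gain is $X^\vartheta=\int\vartheta\cdot dR$. The following assumption holds throughout.

\begin{Assumption}\label{ass:basic}
The nonzero eigenvalues of $c=\sigma\sigma^\top+\nu\nu^\top+\sum_i\lambda^i\gamma^i(\gamma^i)^\top$ are bounded away from zero. There are bounded $\G$-predictable processes $\rho,\rho',\rho^1,\dots,\rho^m$, with each $1+\rho^i$ bounded below by a positive constant, such that
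$$\mu+\sigma\rho+\nu\rho'+\sum_i\rho^i\lambda^i\gamma^i=0 .$$
\end{Assumption}

At a given $(t,\omega)$, let $J=\{i:\lambda^i>0\}$ be the set of firms at risk. Let $K$ index the columns of $\nu$, and let $I$ be the disjoint union of $J$ and $K$. The possible exposures to the defaults and to the noise form the space
$$E=\big\{\big((\gamma^i\cdot\vartheta)_{i\in J},(\nu^j\cdot\vartheta)_{j\in K}\big):\vartheta\in\R^d\big\}\subset\R^I .$$

\begin{Definition}\label{def:circuit}
A \emph{circuit} is a nonzero vector $a\in E^\perp$ with minimal support, that is, a minimal linear relation between the vectors $\gamma^i$, $i\in J$, and $\nu^j$, $j\in K$. If $a_J\ne0$, we put $\underline a=\min\{|a_i|:i\in J,\ a_i\neq0\}$. The market is \emph{separated} at $(t,\omega)$ if for each $\vartheta\in\R^d$ there is $\tilde\vartheta\in\R^d$ such that $\sigma^\top\tilde\vartheta=\sigma^\top\vartheta$, $\nu^\top\tilde\vartheta=0$ and $\gamma^i\cdot\tilde\vartheta=0$ for $i\in J$.
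\end{Definition}

\begin{Assumption}\label{ass:sep}
There is a constant $\kappa\ge1$ such that, $dt\otimes d\P$-a.e., the market is separated and every circuit with $a_J\neq0$ satisfies
\begin{equation}\label{eq:kappa}
\max\Big(\sum_{i\in J}a_i^+,\ \sum_{i\in J}a_i^-\Big)\le\kappa\,\underline a .
\end{equation}
\end{Assumption}

\begin{Remark}
Consider the Markov model of \cite{GN}: one bond, two firms A and B, and coefficients which are functions of time and of the default indicators. For a claim on the default times, the Brownian motion of the bond is noise, so the market is separated. If both firms are at risk and the two jumps have the same sign, the smallest constant in \eqref{eq:kappa} is $\max(\gamma^A/\gamma^B,\gamma^B/\gamma^A)$. If the defaults are ordered, it is $1$. In general, \eqref{eq:kappa} holds for some $\kappa$ whenever $(\gamma,\nu)$ takes finitely many values. Separation holds whenever the exposure of the bonds to $W$ is spanned by assets driven by $W$ only. The intensities may then depend on $W$ in any predictable way.
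\end{Remark}

\subsection{The defaultable claim}

For a bounded real random variable $\Phi$ known to the investor at time $T$, put
$$\Pc(\Phi)=\log\inf_{\vartheta}\E\exp(\Phi-X^\vartheta_T),$$
where $\vartheta$ runs over the admissible strategies. For the utility $-e^{-\delta x}$, the seller's indifference price of a bounded claim $\psi$ is
\begin{equation}\label{eq:F}
p(\delta)=F(\delta)/\delta,\qquad F(\delta)=\Pc(\delta\psi)-\Pc(0).
\end{equation}
For constants $b$ and $L>0$, the price of $b+L\psi$ is $b+Lp(L\delta)$. It is therefore enough to consider claims with $0\le\psi\le1$.

\section{Indifference pricing in a general framework: mean variance approach}

Assumption \ref{ass:sep} is in force in Sections \ref{sec:bsde}--\ref{sec:proof}. We use the following complex Banach spaces, where $\tau$ runs over the stopping times.
\begin{itemize}
\item $\mathcal S^\infty$ is the space of bounded c\`adl\`ag adapted processes.
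\item $\mathrm{BMO}$ is the space of predictable $Z$ with $\|Z\|_{\mathrm{BMO}}^2=\||Z|^2\|_*<\infty$, where $\|\alpha\|_*=\sup_\tau\|\E[\int_\tau^T|\alpha_t|dt\,|\,\Gc_\tau]\|_\infty$.
\item $\mathcal L^\infty$ is the space of predictable $U=(U^i)$, where $U^i$ is defined and essentially bounded on $\{\lambda^i>0\}$.
\end{itemize}
We put $\Bc=\mathcal S^\infty\times\mathrm{BMO}\times\mathcal L^\infty$. We need three standard facts \cite{DM,DDM,Kaz}. The \emph{energy inequality} states that $\E[(\int_\tau^T|\alpha|dt)^n|\Gc_\tau]\le n!\,\|\alpha\|_*^n$. The \emph{John--Nirenberg inequality} bounds the $L^r$ norm of a martingale starting at zero by $Cr$ times its BMO norm. The \emph{reverse H\"older inequality} states that the stochastic exponential $\Ec$ of a real continuous BMO martingale is a martingale with $\E[(\Ec_T/\Ec_\tau)^r|\Gc_\tau]\le C$, where $r>1$ and $C$ depend only on a bound for the BMO norm.

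\subsection{Characterization of the price via a complex BSDE}\label{sec:bsde}

Fix $(t,\omega)$ and write $\lambda_i=\lambda^i_t$ and $\hat\lambda_i=(1+\rho^i_t)\lambda^i_t$. For $u\in\R^I$, define
\begin{equation}\label{eq:H}
\Hc(u)=\min_{g\in E}\Big\{\sum_{i\in J}\big[\lambda_i(e^{u_i-g_i}-1)+\hat\lambda_ig_i\big]+\sum_{j\in K}\big[\tfrac12(u_j-g_j)^2+\rho'_jg_j\big]\Big\}.
\end{equation}
The function in braces is strictly convex and coercive in $g$, and $\Hc$ is convex. The minimizer $g=g(u)$ is characterized by
\begin{equation}\label{eq:foc}
q-(\hat\lambda,\rho')\in E^\perp,\qquad\text{where } q_i=\lambda_ie^{u_i-g_i}\ (i\in J),\quad q_j=u_j-g_j\ (j\in K).
\end{equation}
For complex vectors, the dot product is bilinear and $E,E^\perp$ are complexified. We introduce the seminorm
$$\|u\|_E=\max\{|a\cdot u|/\underline a:\ a\text{ a circuit},\ a_J\ne0\},\qquad\max\emptyset=0 .$$
A vector of $\C^J$ is viewed as a vector of $\C^I$ with $u_K=0$. By \eqref{eq:kappa}, $\|u\|_E\le2\kappa\max_i|u_i|$ for $u\in\C^J$. Moreover, for $v\in\R^J$,
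\begin{equation}\label{eq:osc}
\|v\|_E\le\kappa\theta\quad\text{if $0$ and all the $v_i$ lie in one interval of length $\theta$.}
\end{equation}

\begin{Proposition}\label{prop:H}
The maps $\Hc$ and $g$ extend holomorphically to $\Tc=\{u\in\C^I:\|\im u\|_E<\pi\}$, where \eqref{eq:foc} holds and $\nabla\Hc=q$. For $u\in\Tc$, put $v=\im u$, $x=\im g(u)$, $\varphi=v-x$ and $\varepsilon=1-\|v\|_E/\pi$. Then:
\begin{enumerate}
\item[(a)] $|\varphi_i|\le\|v\|_E$ for $i\in J$;
\item[(b)] for $i\in J$, the derivative of $u_i-g_i(u)$ in a direction $w\in\C^I$ has modulus at most $\varepsilon^{-d}\|w\|_E$;
\item[(c)] $\im\Hc(u)=\sum_{i\in J}|q_i|(\sin\varphi_i+x_i\cos\varphi_i)+\sum_{j\in K}v_j\re q_j$;
\item[(d)] if $v_K=0$ and $0\le v_i\le\pi$ for $i\in J$, then $\im\Hc(u)\ge0$.
\end{enumerate}
\end{Proposition}

The proof is in the Appendix. It builds the extension by an ordinary differential equation, so $\Hc$ and $g$ are predictable in $(t,\omega)$.

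\begin{Lemma}\label{lem:unif}
If $|u|$, $\|u\|_E$ and $1/\varepsilon$ are bounded, then $g(u)$, $q$, $\Hc(u)$ and $(q_i/\lambda_i)^{\pm1}$ are bounded, uniformly in $(t,\omega)$.
\end{Lemma}

\begin{proof}
By separation, each real $g\in E$ is the exposure of some $\vartheta$ in the range of $c$ with $\sigma^\top\vartheta=0$. Hence $\sum_J\lambda_ig_i^2+|g_K|^2=\vartheta\cdot c\vartheta\ge c_0|g|^2$ for a constant $c_0>0$, and so $\sum_J\lambda_i|g_i|+|g_K|\ge c_0|g|$. At $u=0$, the function minimized in \eqref{eq:H} is therefore at least $c_1|g|-C$ with $c_1>0$, and it vanishes at $g=0$. Thus $g(0)$ is bounded. Integrating (b) along the segment from $0$ to $u$ bounds $g_J(u)$, hence $(q_i/\lambda_i)^{\pm1}$. Taking the product of \eqref{eq:foc} with $\overline{g(u)}$ gives $|g_K|^2\le C(1+|g_K|)$.
\end{proof}

Let $\Pi$ be the orthogonal projection on the range of $\sigma^\top$, let $\Pi^\perp=\mathrm{Id}-\Pi$, and put
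$$\Cc(z)=\tfrac12\,\Pi^\perp z\cdot\Pi^\perp z+\Pi\rho\cdot z-\tfrac12|\Pi\rho|^2 .$$
For real $z$, this is the minimum of $\frac12|z-\zeta|^2+\rho\cdot\zeta$ over the range of $\Pi$, attained at $\zeta=\Pi(z-\rho)$. Our BSDE is
\begin{equation}\label{eq:bsde}
dY_t=-\big[\Cc_t(Z_t)+\Hc_t(U_t)\big]dt+Z_t\cdot dW_t+U_t\cdot dH_t,\qquad Y_T=\Phi .
\end{equation}
Let $\Dc$ be the set of $\Phi\in L^\infty(\Gc_T;\C)$ such that $\operatorname{ess\,sup}\im\Phi-\operatorname{ess\,inf}\im\Phi<\pi/\kappa$. It is open and convex, and it puts no restriction on the size of $\re\Phi$.

\begin{Theorem}\label{thm:bsde}
Under Assumptions \ref{ass:basic} and \ref{ass:sep}, there is a holomorphic map $\Dc\to\Bc$ which assigns to each $\Phi$ a solution $(Y,Z,U)$ of \eqref{eq:bsde} with
$$\operatorname{ess\,inf}\im\Phi\le\im Y\le\operatorname{ess\,sup}\im\Phi .$$
\end{Theorem}

We prove this theorem in Section \ref{sec:proof}. Note that the solution is real when $\Phi$ is real.

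\subsection{Verification theorem}

Given a solution of \eqref{eq:bsde}, let $\vartheta^\Phi$ be the strategy in the range of $c$ whose exposure to $W$ is $\Pi(Z-\rho)$ and whose exposure in $E$ is $g(U)$. It exists by separation, and it is a bounded linear function of these exposures by Assumption \ref{ass:basic}. We follow the martingale optimality argument of \cite{HIM}.

\begin{Proposition}\label{prop:verif}
Let $(Y,Z,U)\in\Bc$ be a real solution of \eqref{eq:bsde}. Then $\Pc(\Phi)=Y_0$ and $\vartheta^\Phi$ is optimal. The variable $\exp(\Phi-Y_0-X_T^{\vartheta^\Phi})$ lies in $L^r(\P)$ for some $r>1$, and it is the density of a probability $\Q^\Phi$. Under $\Q^\Phi$, the intensities are the $q_i$ and $R$ is a square integrable martingale.
\end{Proposition}

\begin{proof}
Let $\vartheta$ have exposures $\zeta=\sigma^\top\vartheta$ and $g\in E$. By Assumption \ref{ass:basic}, $-\vartheta\cdot\mu=\rho\cdot\zeta+\rho'\cdot g_K+\sum_J(\hat\lambda_i-\lambda_i)g_i$. By It\^o's formula, the drift of $e^{Y-X^\vartheta}$, divided by this process, is the sum of the two functions minimized in the definitions of $\Cc(Z)$ and $\Hc(U)$, minus $\Cc(Z)+\Hc(U)$. It is nonnegative, and it vanishes for $\vartheta^\Phi$.

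The strategy $\vartheta^\Phi$ is admissible because $|\vartheta^\Phi|\le C(1+|Z|)$. We have
$$e^{Y-Y_0-X^{\vartheta^\Phi}}=\Ec\Big(\int(\Pi^\perp Z+\Pi\rho)\cdot dW+\int q_K\cdot dW'\Big)\,\Ec\Big(\sum_i\int(q_i/\lambda_i-1)\,dM^i\Big).$$
The first factor satisfies a reverse H\"older inequality, and the supremum of the second has all moments. So the product is a martingale bounded in some $L^r$, $r>1$. Girsanov's theorem and \eqref{eq:foc} give the assertions on $\Q^\Phi$.

Now let $\vartheta$ be admissible with $\E e^{-X^\vartheta_T}<\infty$. Let $\hat\P$ be the probability with the bounded Girsanov kernel $(\rho,\rho',\rho^1,\dots,\rho^m)$. Its density is square integrable, so $X^\vartheta$ is a $\hat\P$-martingale. Its conditional entropies with respect to $\P$ are bounded, so Jensen's inequality under $\hat\P$ gives $e^{-X^\vartheta_\tau}\le C\,\E_\tau[e^{-X^\vartheta_T}]$. Here $\E_\tau$ is the expectation given the investor's information at $\tau$. Thus $e^{Y-X^\vartheta}$ is of class (D). It is then a special semimartingale with nonnegative drift, and so a submartingale. This gives $\E e^{\Phi-X^\vartheta_T}\ge e^{Y_0}$.
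\end{proof}

\subsection{Characterization of the price using mean variance hedging}

Let $\Q=\Q^0$. This is the minimal entropy martingale measure \cite{six}. The \emph{mean variance price and hedge} of $\xi\in L^2(\Q)$ are the unique minimizers $(x,\vartheta)$ of $\E^\Q(\xi-x-X^\vartheta_T)^2$, where $x\in\R$, $\vartheta$ takes values in the range of $c$, and $\E^\Q\int_0^T|\vartheta|^2dt<\infty$. In particular $x=\E^\Q\xi$.

Starting from $\psi_1=\psi$, let $(x_n,\vartheta_n)$ be the mean variance price and hedge of $\psi_n$, where
\begin{equation}\label{eq:rec}
\begin{gathered}
\Lambda_1=\psi-x_1-X_T^{\vartheta_1},\qquad \Lambda_n=-x_n-X_T^{\vartheta_n}\quad(n\ge2),\\
\psi_n=\sum_{j=2}^n\frac1{j!}\sum_{\substack{n_1+\dots+n_j=n\\ n_1,\dots,n_j\ge1}}\Lambda_{n_1}\cdots\Lambda_{n_j}\quad(n\ge2).
\end{gathered}
\end{equation}
Thus $\psi_2=\Lambda_1^2/2$ and $\psi_3=\Lambda_1\Lambda_2+\Lambda_1^3/6$, and $x_2$ is half the minimal quadratic hedging error of $\psi$. We write $\vartheta(\delta)=\vartheta^{\delta\psi}-\vartheta^0$, so that the indifference hedge is $\vartheta(\delta)/\delta$.

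\begin{Theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:basic} and \ref{ass:sep} hold, and let $\psi$ be $\Gc_T$-measurable with $0\le\psi\le1$. Then $F$ and the $\mathrm{BMO}$-valued map $\vartheta(\cdot)$ extend holomorphically to $\{|\im\delta|<\pi/\kappa\}$. Moreover:
\begin{enumerate}
\item[(i)] The recursion \eqref{eq:rec} is well defined, $|x_{n}|\le\frac12(\kappa/\pi)^{n-1}$ for $n\ge2$, and
$$p(\delta)=\sum_{n\ge1}x_n\delta^{n-1},\qquad\vartheta(\delta)=\sum_{n\ge1}\vartheta_n\delta^n\qquad\text{for }|\delta|<\pi/\kappa .$$
\item[(ii)] Put $\delta(w)=\frac4\kappa\operatorname{artanh}w$, and define $c_n$ by the formal identity
$$\sum_{n\ge1}c_nw^n=\sum_{n\ge1}x_n\delta(w)^n-\tfrac12\delta(w),$$
so that $c_n$ depends only on $\kappa,x_1,\dots,x_n$. For every $\delta>0$ and $N\ge1$, with $w=\tanh(\kappa\delta/4)$,
$$\Big|p(\delta)-\frac12-\frac1\delta\sum_{n=1}^Nc_nw^n\Big|\le\frac{w^N}{2(1-w)} .$$
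The series for $\vartheta(\delta)$, rearranged in powers of $w$, converges in $\mathrm{BMO}$ for every $\delta>0$.
\item[(iii)] There is a probability measure $\varrho$ on $[0,1]$ such that
$$p(\delta)=\frac1{\kappa\delta}\log\int_{[0,1]}\frac{\varrho(ds)}{1-s+se^{-\kappa\delta}}\qquad\text{for all }\delta>0 .$$
\end{enumerate}
\end{Theorem}

\begin{proof}
Theorem \ref{thm:bsde}, Proposition \ref{prop:verif} and Lemma \ref{lem:unif} give the holomorphic extensions, together with
\begin{equation}\label{eq:pick}
0\le\im F(\delta)\le\im\delta\qquad\text{for }0\le\im\delta<\pi/\kappa .
\end{equation}

\step{First step: the coefficients.} For the moment, let $x_n$ and $\vartheta_n$ denote the Taylor coefficients of $F$ and $\vartheta(\cdot)$, and define $\Lambda_n,\psi_n$ by \eqref{eq:rec}. By Cauchy's estimates, $\|\vartheta_n\|_{\mathrm{BMO}}\le C^n$, and the exposure of $\vartheta_n$ in $E$ is bounded by $C^n$. The John--Nirenberg and energy inequalities give $\|\Lambda_n\|_{L^r(\P)}\le rC^n$ for all $r\ge1$, with a larger $C$. Hence $\exp(\sum_n|\Lambda_n|s^n)$ has a moment of any prescribed order under $\P$ when $s>0$ is small enough. Since $d\Q/d\P\in L^r$ for some $r>1$, this variable belongs to $L^2(\Q)$ for small $s$. For the same reason $\E^\Q\int_0^T|\vartheta_n|^2dt<\infty$.

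For small real $\delta$ we have $d\Q^{\delta\psi}/d\Q=\exp(\sum_n\Lambda_n\delta^n)$. Therefore
$$\E^\Q\Big[\exp\Big(\sum_n\Lambda_n\delta^n\Big)(x+X_T^\vartheta)\Big]=x$$
for all $x\in\R$ and all bounded $\vartheta$. We expand in $\delta$ by dominated convergence. We find that $\Lambda_1$, and $\psi_n+\Lambda_n=\psi_n-x_n-X_T^{\vartheta_n}$ for $n\ge2$, are orthogonal in $L^2(\Q)$ to the constants and to all gains. So $(x_n,\vartheta_n)$ is the mean variance price and hedge of $\psi_n$.

\step{Second step: the estimates.} Put $\tilde F(\delta)=F(\delta)-\delta/2$. By \eqref{eq:pick} and conjugation, $|\im\tilde F(\delta)|\le|\im\delta|/2$. For $n\ge2$ and $r<\pi/\kappa$,
$$|x_n|r^n=\Big|\frac1\pi\int_0^{2\pi}\im\tilde F(re^{\ii t})\sin nt\,dt\Big|\le\frac r{2\pi}\int_0^{2\pi}|\sin t\,\sin nt|\,dt\le\frac r2 .$$
This completes (i). The map $\delta(w)$ sends the unit disc onto the strip, where $|\im\tilde F|\le\pi/(2\kappa)$. The same Fourier formula, applied to $\tilde F(\delta(w))$, gives $|c_n|\le2/\kappa$. Summing the tail and using $w\le\kappa\delta/4$, we obtain the bound in (ii). The series for the hedge converges because $\vartheta(\delta(w))$ is holomorphic on the disc.

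\step{Third step: the representation.} The function $P(z)=\exp(\kappa F(\kappa^{-1}\log z))$ is holomorphic on $\C\setminus(-\infty,0]$ and positive on $(0,\infty)$. By \eqref{eq:pick}, $\im P(z)\ge0$ for $\im z>0$. Every such function has the form $\int_{[0,1]}z\,((1-s)z+s)^{-1}\varrho(ds)$ for a finite positive measure $\varrho$; this is \cite[Theorem 6.2]{SSV} after a change of variable. The mass of $\varrho$ is $P(1)=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bsde}}\label{sec:proof}

Fix $k>\kappa$ and a horizontal strip $\Sigma$ of width $\pi/k$. Adding a constant to $Y$ and $\Phi$ preserves \eqref{eq:bsde}, so in the first three steps we take $\Sigma=\{0<\im y<\pi/k\}$. Put $\omega(y)=\sin(k\im y)$. Up to a constant factor, $|dy|/\omega(y)$ is the hyperbolic metric of $\Sigma$, and its closed balls are compact.

\step{First step: an inequality for the generator.} Let $y$ and $y_i$, $i\in J$, be points of $\Sigma$, and let $u_i=y_i-y$. By \eqref{eq:osc}, $u\in\Tc$. We claim that
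\begin{equation}\label{eq:diss}
\sum_{i\in J}|q_i|\,\omega(y_i)\le\omega(y)\sum_{i\in J}\re q_i+k\cos(k\im y)\,\im\Hc(u).
\end{equation}

We begin with a growth bound. For $\tilde u\in\R^J$, the value $\Hc(\tilde u)$ is at most $\sum_J\lambda_ie^{\tilde u_i}$, and $\Hc$ has an affine minorant. By convexity, $\sum_Jq_i(\tilde u)\le\Hc(\tilde u+\mathbf 1)-\Hc(\tilde u)$, where $\mathbf 1=(1,\dots,1)\in\R^J$. If $\tilde u\in\C^J$ has a bounded imaginary part with $\|\im\tilde u\|_E\le\kappa\pi/k$, then $|q_i(\tilde u)|\le Cq_i(\re\tilde u)$ by Proposition \ref{prop:H}(b). Since $\nabla\Hc=q$, such vectors satisfy
\begin{equation}\label{eq:growth}
|\Hc(\tilde u)|\le C\exp(\max_i|\re\tilde u_i|).
\end{equation}

The function $w(\zeta)=(e^{k\zeta}-e^{ky})/(e^{k\zeta}-e^{k\bar y})$ maps $\Sigma$ conformally onto the unit disc, and $w(y)=0$. We have
$$|w'(y)|=\frac k{2\omega(y)},\qquad\frac{w''(y)}{w'(y)}=\ii k\cot(k\im y),\qquad|w'(\zeta)|\le Ce^{-k|\re\zeta|}.$$
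Define $w_i$ in the same way from $y_i$. Choose complex numbers $b_i$ with $|b_i|<1$, and put $h_i=w_i^{-1}(b_iw)$. Then $h_i$ maps $\overline\Sigma$ into a compact subset of $\Sigma$, $h_i(y)=y_i$, and $|h_i'(y)|=|b_i|\omega(y_i)/\omega(y)$.

Consider the vector field $V(\zeta)=\Hc((h_i(\zeta)-\zeta)_{i\in J})$ on $\overline\Sigma$. By Proposition \ref{prop:H}(d), $\im V\ge0$ on the lower edge. By conjugation, $\im V\le0$ on the upper edge. Its image $\tilde V=(w'V)\circ w^{-1}$ is holomorphic on the disc. By \eqref{eq:growth} and since $k>1$, $\tilde V$ tends to zero at the two points which correspond to the ends of $\Sigma$. So $\tilde V$ is continuous on the closed disc, and $\re(\bar z\tilde V(z))\le0$ for $|z|=1$. Averaging over the circle gives $\re\tilde V'(0)\le0$, that is,
$$\re\sum_{i\in J}q_i\,(h_i'(y)-1)-k\cot(k\im y)\,\im\Hc(u)\le0 .$$
Choose the argument of $b_i$ so that $q_ih_i'(y)>0$, and let $|b_i|\to1$. This proves \eqref{eq:diss}.

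\step{Second step: a BMO bound.} Let $(Y,Z,U)\in\Bc$ solve \eqref{eq:bsde}, with $Y$ in a compact set $\Sigma_0\subset\Sigma$. The constants in this step and the next depend only on $\Sigma$, $\Sigma_0$ and the market. Since $Y_-+U^i=Y$ at the jumps of $H^i$, we have $Y_-+U^i\in\Sigma_0$ a.e.\ on $\{\lambda^i>0\}$. By \eqref{eq:osc} and Lemma \ref{lem:unif}, $\Hc(U)$ and $(q_i/\lambda_i)^{\pm1}$ are bounded.

Write $Z=Z_1+\ii Z_2$ and $h=k\cot(k\im Y)$. Up to a term bounded by $C(1+|Z|)$, the drift of the bounded process $N=\re Y+\log\omega(Y)$ is
\begin{multline*}
-\tfrac12|\Pi^\perp Z_1|^2+\tfrac12|\Pi^\perp Z_2|^2-h\,\Pi^\perp Z_1\cdot\Pi^\perp Z_2-\tfrac12(k^2+h^2)|Z_2|^2\\
\le-\tfrac12|\Pi^\perp(Z_1+hZ_2)|^2-\tfrac12(k^2-1)|Z_2|^2 .
\end{multline*}
The drift of $(\re Y)^2$ is at least $|Z_1|^2-C(|\Pi^\perp Z_1|^2+|Z_2|^2+1+|Z|)$. Since $h$ is bounded, the bounded process $(\re Y)^2-C'N$ has drift at least $\frac12|Z|^2-C$ when $C'$ is large. Hence $\|Z\|_{\mathrm{BMO}}\le C$.

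\step{Third step: the linearized equation.} Put $\beta=\Pi^\perp Z_1+\Pi\rho$ and $b=\Pi^\perp Z_2$. We claim that, for bounded $\xi$ and $\|\alpha\|_*<\infty$, the equation
\begin{equation}\label{eq:lin}
d\dot Y=-\Big[\alpha+(\beta+\ii b)\cdot\dot Z+\sum_{i\in J}q_i\dot U^i\Big]dt+\dot Z\cdot dW+\dot U\cdot dH,\qquad\dot Y_T=\xi,
\end{equation}
has a unique solution in $\Bc$, of norm at most $C(\|\xi\|_\infty+\|\alpha\|_*)$. We also claim that
\begin{equation}\label{eq:contract}
|\dot Y_t|\le\omega(Y_t)\,\|\xi/\omega(Y_T)\|_\infty\qquad\text{if }\alpha=0 .
\end{equation}

Let $d\P'=\Ec(\int\beta\cdot dW)_T\,d\P$. Under $\P'$, $\widetilde W=W-\int\beta\,dt$ is a Brownian motion and the intensities are unchanged. Define the complex $\P'$-local martingale
\begin{equation}\label{eq:Gamma}
\Gamma=\Ec\Big(\ii\int b\cdot d\widetilde W+\sum_i\int(q_i/\lambda_i-1)\,dM^i\Big).
\end{equation}
Between jumps, $\log|\Gamma|$ has derivative $\frac12|b|^2-\sum_J(\re q_i-\lambda_i)$. At a jump of $H^i$, $|\Gamma|$ is multiplied by $|q_i|/\lambda_i$. Also,
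$$d\im Y=-\im\Hc(U)\,dt+Z_2\cdot d\widetilde W+\im U\cdot dH .$$
For $r\ge1$, the $\P'$-drift of $|\Gamma|^r\omega(Y)$, divided by $|\Gamma|^r$, is therefore
$$\frac{\omega(Y)}2\big(r|b|^2-k^2|Z_2|^2\big)+\sum_J\Big[\lambda_i\Big|\frac{q_i}{\lambda_i}\Big|^r\omega(Y_-+U^i)-\big(\lambda_i+r(\re q_i-\lambda_i)\big)\omega(Y)\Big]-k\cos(k\im Y)\im\Hc(U).$$
For $r=1$ this is nonpositive by \eqref{eq:diss}, so $|\Gamma|\omega(Y)$ is a supermartingale. For $r=k^2>1$ it is bounded above. As $\omega(Y)$ is bounded away from zero, $\Gamma$ is a true martingale, and Doob's inequality gives $\E'[\sup_{t\ge\tau}|\Gamma_t/\Gamma_\tau|^{k^2}\,|\,\Gc_\tau]\le C$.

By the energy and reverse H\"older inequalities, the conditional $L^r(\P')$ norm of $\int_\tau^T|\alpha|dt$ is at most $C_r\|\alpha\|_*$ for every $r$. If $\dot Y$ is a bounded solution of \eqref{eq:lin}, then $\Gamma\dot Y+\int\Gamma\alpha\,dt$ is a $\P'$-local martingale with an integrable supremum. Hence
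\begin{equation}\label{eq:rep}
\dot Y_t=\Gamma_t^{-1}\,\E'\Big[\Gamma_T\,\xi+\int_t^T\Gamma_s\alpha_s\,ds\,\Big|\,\Gc_t\Big].
\end{equation}
Conversely, \eqref{eq:rep} defines a process bounded by $C(\|\xi\|_\infty+\|\alpha\|_*)$. By the representation property, it solves \eqref{eq:lin} for some $\dot Z$ and $\dot U$. We have $|\dot U^i|\le2\|\dot Y\|_{\mathcal S^\infty}$, and It\^o's formula for $|\dot Y|^2$ under $\P$, together with the second step, bounds $\|\dot Z\|_{\mathrm{BMO}}$. Finally, \eqref{eq:contract} follows from \eqref{eq:rep} and the supermartingale property.

\step{Fourth step: continuation.} Let $\mathcal M\subset\Bc$ be the set of solutions, with any terminal value, for which $Y$ stays in a compact subset of some horizontal strip of width less than $\pi/\kappa$. Write \eqref{eq:bsde} with $dM$ in place of $dH$. Near a point of $\mathcal M$, the generator is a holomorphic map from $\Bc$ to the space normed by $\|\cdot\|_*$. Indeed, $\Cc$ is a continuous polynomial map, and Cauchy's estimates apply uniformly to $\Hc$ by Lemma \ref{lem:unif}. The solution of a BSDE whose generator is a given process $\alpha$ is a bounded linear function of $(\Phi,\alpha)$. So \eqref{eq:bsde} is a holomorphic fixed point equation in $\Bc$, and its linearization is invertible by the third step. By the implicit function theorem, $(Y,Z,U)\mapsto Y_T$ is a local homeomorphism $\mathcal M\to\Dc$ with holomorphic local inverses.

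The triple given by $Y_t=-\int_0^t(\Cc_s(0)+\Hc_s(0))ds$ and $Z=U=0$ is a real point of $\mathcal M$. Call its terminal value $\Phi_0$. We show that the segment from $\Phi_0$ to any $\Phi\in\Dc$ lifts to $\mathcal M$ from this point. Let $[\eta_1,\eta_2]$ be the smallest interval which contains $\im\Phi$ a.s. By translation invariance, it is equivalent to lift
$$\Phi^s=(1-s)(\Phi_0+\ii\eta_1)+s\Phi,\qquad0\le s\le1 .$$
Choose an open strip $\Sigma\supset\R+\ii[\eta_1,\eta_2]$ of width less than $\pi/\kappa$, and put $\ell_0=\sup_s\|\partial_s\Phi^s/\omega(\Phi^s)\|_\infty<\infty$.

As long as the lift $Y^s$ stays in a compact subset of $\Sigma$, its derivative in $s$ solves \eqref{eq:lin} with $\alpha=0$. By \eqref{eq:contract}, $|\partial_sY^s_t|\le\ell_0\,\omega(Y^s_t)$. So $Y^s$ remains within distance $\ell_0$ of the range of $Y^0$ for the metric $|dy|/\omega(y)$, hence in one fixed compact subset of $\Sigma$. By continuity, this holds on the whole interval of existence of the lift. The third step then bounds the derivative of the lift in $\Bc$. The lift therefore has a limit in $\mathcal M$ at the end of this interval, and so it reaches $s=1$. Since $\Sigma$ was arbitrary, $\eta_1\le\im Y^1\le\eta_2$.

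By the monodromy theorem, the endpoint of the lift is a continuous function of $\Phi$. It thus agrees locally with a holomorphic local inverse. \qed

\subsection{Special cases and sharpness of the radius}

Let $\sigma$ and $\gamma$ be constant matrices, with no noise and $\mu=0$. Assume that the columns of $(\sigma\ \gamma)$ are linearly dependent, which means that the market is incomplete when all firms are at risk. The \emph{radius} of a claim is the radius of the largest disc centred at $0$ to which $F$ extends holomorphically, and is zero if there is no such disc. Let $r(\sigma,\gamma)$ be the infimum of the radii of the claims $0\le\psi\le1$, over all models with these exposures in which the $H^i$ are default indicators and Assumption \ref{ass:basic} holds.

\begin{Theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] Suppose that the market is separated for $J=\{1,\dots,m\}$, and let $\kappa\ge1$ be the smallest constant in \eqref{eq:kappa} for this $J$. Then $r(\sigma,\gamma)=\pi/\kappa$.
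\item[(ii)] Otherwise $r(\sigma,\gamma)=0$. More precisely, let $\tau$ be the first default time. There are intensities which are constant up to $\tau$ and zero afterwards, a unit vector $\mathbf e$, and a bounded uniformly continuous function $f$, such that for $\psi=f(\mathbf e\cdot W_T)1_{\{\tau>T\}}$ the function $F$ has no third-order Taylor expansion at $0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The space of all exposures is the orthogonal complement of $N_J=\ker(\sigma\ \gamma_J)$. So the market is separated if and only if $N_J=\ker\sigma\times\ker\gamma_J$. This property and \eqref{eq:kappa} pass to subsets of $J$. In case (i), Theorem \ref{thm:main} thus gives $r(\sigma,\gamma)\ge\pi/\kappa$.

\step{First step: case (i) with $\kappa=1$.} Either $\ker\sigma$ contains a unit vector $\mathbf e$, or there is a circuit whose nonzero entries are $(1)$ or $(1,-1)$. In the first case, take zero intensities and $\psi=1_{\{\mathbf e\cdot W_T>0\}}$. In the other two, put only the firms of the circuit at risk, with equal constant intensities up to $\tau$ and $\P(\tau\le T)=1/2$. Let $\psi$ be the indicator that the first of these firms defaults by $T$. In each case a direct computation shows that $F$ is a positive multiple of $\log((1+e^\delta)/2)$, whose radius is $\pi$.

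\step{Second step: a branch point when $\kappa>1$.} Choose a circuit $a$ with $\underline a=1$ and $\sum a_i^+=\kappa$. Put $s=\sum a_i\ge0$ and $J_+=\{i:a_i>0\}$, and fix $j$ with $|a_j|=1$. For a small $h>0$, put the firms in the support of $a$ at risk up to $\tau\wedge h$, and let all other intensities vanish. We take $\lambda_i=|a_i|$ for $i\ne j$, and $\lambda_j\in(0,1)$ so small that $s\lambda_j<\bar\lambda:=\sum\lambda_i$.

Here $E=a^\perp$ and $\hat\lambda=\lambda$. Hence $\Hc(u)=\lambda\cdot u+\Kc(a\cdot u)$, where $\Kc$ is holomorphic on $\{|\im w|<\pi\}$, and $q=\lambda+\Kc'(a\cdot u)\,a$. The identity $a\cdot u=\sum a_i\log(q_i/\lambda_i)$ shows that $z=a_j\Kc'(w)$ solves
$$a_jw=G(z):=\log(1+z/\lambda_j)+A\log(1+z)-A'\log(1-z).$$
Here $A$ is the sum of the $|a_i|$, $i\neq j$, for which $a_i$ has the sign of $a_j$, and $A'$ is the sum for the opposite sign.

On the real axis, $G'(z)\to-\infty$ as $z\uparrow-\lambda_j$. If $A>0$, then $G'(z)\to+\infty$ as $z\downarrow-1$. If $A=0$, then $A'=\kappa>1$ and $G'>0$ near $-\infty$. So $G'$ has a largest zero $z_0<-\lambda_j$.

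When $a_j\re w$ is very negative, $z$ is a holomorphic function of $e^{a_jw}$ which is close to $-\lambda_j$. It continues along the line $\im w=\pi$ through real values which decrease from $-\lambda_j$ to $z_0$. Let $w_0$ be the point of this line at which $z_0$ is reached. Near $w_0$, $z$ is a branch of the inverse of $G$ at a critical point. Hence $\Kc$ is continuous up to the boundary near $w_0$, but it has no holomorphic extension to $w_0$. At this point all the $q_i$ are real, and only $q_j$ is negative. Since $\Kc=\sum(q_i-\lambda_i-\lambda_i\log(q_i/\lambda_i))$, we get $|\im\Kc(w_0)|=\pi\lambda_j$.

\step{Third step: the branch point appears in the price.} Consider
$$\psi=\sum_{i\in J_+}H^i_T+b\,(\tau\wedge h),$$
with $b=0$ if $s=0$, and $b=\kappa\bar\lambda/s-\sum_{J_+}\lambda_i\ge0$ otherwise. Before $\tau\wedge h$, equation \eqref{eq:bsde} is solved by $Y_t=\delta bt+y(h-t)$, where
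$$y'=\delta\Big(b+\sum_{J_+}\lambda_i\Big)-\bar\lambda y+\Kc(\kappa\delta-sy),\qquad y(0)=0 .$$
Thus $F(\delta)=y(h)$. Put $\delta_1=\re w_0/\kappa$. We claim that $F$ does not extend holomorphically to any disc with centre $\delta_1$ and radius larger than $\pi/\kappa$.

If $s=0$, then $F(\delta)=(\delta\sum_{J_+}\lambda_i+\Kc(\kappa\delta))(1-e^{-\bar\lambda h})/\bar\lambda$, and the claim is clear. If $s>0$, then $w=\kappa\delta-sy$ solves the autonomous equation $w'=V(w):=-\bar\lambda w-s\Kc(w)$, and $\im V(w_0)\le-\pi(\bar\lambda-s\lambda_j)<0$. Take a thin rectangle $\{|\re(w-w_0)|<\epsilon,\ -1<\im w<\pi\}$. For small $h$, the flow $\phi_h$ of $V$ is holomorphic on this rectangle and maps it into a compact subset of the open strip. We have
$$F(\delta)=\big(\kappa\delta-\phi_h(\kappa\delta)\big)/s,\qquad V=(V\circ\phi_h)/\phi_h' .$$
If $F$ extended, then $V$ would be meromorphic at $w_0$. Being bounded there from inside the strip, it would be holomorphic. This contradicts the second step and proves the claim.

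Finally, replace $\P$ by the martingale measure $\Q^{\delta_1\psi}$. Its density and the ratios $q_i/\lambda_i$ are bounded above and away from zero, so the admissible strategies and Assumption \ref{ass:basic} are preserved. The function $F$ becomes $F(\delta_1+\cdot)-F(\delta_1)$. The claim $\psi/(1+bh)$ takes values in $[0,1]$ and has radius at most $(1+bh)\pi/\kappa$. Letting $h\to0$ proves (i).

\step{Fourth step: case (ii).} Let $J$ be a minimal set of firms for which separation fails. The projection of $N_J$ on $\R^J$ is one-dimensional. Otherwise it would be spanned by vectors having a zero coordinate, and minimality would give separation. Hence $N_J=(\ker\sigma\times\{0\})\oplus\R(\mathbf e,a)$, where $a\ne0$ and $\mathbf e$ is a unit vector orthogonal to $\ker\sigma$. Put the firms of $J$ at risk up to $\tau$, with constant intensities such that $\sum_Ja_i^3/\lambda_i^2\ne0$.

Write $\psi_f=f(\mathbf e\cdot W_T)1_{\{\tau>T\}}$, and suppose first that $f$ is smooth with $f$ and $f'$ bounded. The martingale $\E[\psi_f|\Gc_t]$ has bounded integrands $(z_t\mathbf e,U_t)$, with $|U^i|\le\|f\|_\infty$ and
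$$z_t=1_{\{t\le\tau\}}\,e^{-\bar\lambda(T-t)}(P_{T-t}f)'(\mathbf e\cdot W_t),$$
where $P$ is the heat semigroup and $\bar\lambda=\sum_J\lambda_i$. Its part orthogonal to $R$ is
$$L=\int\chi\,\Big(\mathbf e\cdot dW+\sum_J\frac{a_i}{\lambda_i}\,dM^i\Big),\qquad\chi=\frac{z+a\cdot U}{1+\sum_Ja_i^2/\lambda_i}.$$
Using the mean variance hedge, we get $F(\delta)\le\delta\E\psi_f+\log\E e^{\delta L_T}$. For small $\delta$, $D=\Ec(\delta L)_T$ is a square integrable martingale density, and Jensen's inequality gives $F(\delta)\ge\delta\E\psi_f+\E[D\xi]$ with $\xi=\delta L_T-\log D$. There is at most one jump, so $|\xi|\le C\delta^2$. The two bounds differ by $\log\E[De^\xi]-\E[D\xi]=O(\delta^4)$. Therefore
\begin{equation}\label{eq:third}
F(\delta)=\delta\,\E\psi_f+\frac{\delta^2}2\,\E L_T^2+\frac{\delta^3}6\,\E L_T^3+O(\delta^4).
\end{equation}

By It\^o's formula,
$$\E L_T^3=3\,\E\big[L_T\langle L\rangle_T\big]+\Big(\sum_J\frac{a_i^3}{\lambda_i^2}\Big)\,\E\int_0^T\chi_t^3\,dt .$$
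For $\|f\|_\infty\le1$, the first term and $\E\int_0^Tz_t^2dt$ are bounded, by the energy inequality. Let $f$ be the distribution function of a centred normal law with small variance $h$. Then $z\ge0$, and $\E z_t^3\ge c_0/(T-t+h)$ for $t\ge T/2$, with $c_0>0$ independent of $h$. Thus $|\E L_T^3|\to\infty$ as $h\to0$. The cubic form $f\mapsto\E L_T^3$ is therefore unbounded on the smooth part of the unit ball. By taking third differences, it is unbounded on the smooth part of every ball.

On the Banach space of bounded uniformly continuous functions, the maps
$$\Delta_n(f)=n^3\big[\Pc(3\psi_f/n)-3\Pc(2\psi_f/n)+3\Pc(\psi_f/n)-\Pc(0)\big]$$
are continuous. If $F$ had a third-order expansion for every $f$, they would converge pointwise. By Baire's theorem they would then be uniformly bounded on some ball. But by \eqref{eq:third} their limit at a smooth $f$ is $\E L_T^3$. This is a contradiction.
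\end{proof}

\section{Claims on the bond in the Markov framework}

We return to the model and the claims of \cite[Section 2]{GN}. The claim now depends on the Brownian motion of the bond, which cannot be hedged without taking default risk.

\begin{Assumption}\label{ass:markov}
There are two firms A and B, and one bond $D$ with $dD/D_-=\mu\,dt+\nu\,dW'+\gamma^AdM^A+\gamma^BdM^B$, where $W'$ is one-dimensional. There is no factor $W$. The coefficients and the intensities are bounded deterministic functions of $(t,H^A_{t-},H^B_{t-})$. The functions $\nu$, $1+\gamma^A$ and $1+\gamma^B$ are bounded below by a positive constant, and \eqref{eq:kappa} holds for some $\kappa\ge1$.
\end{Assumption}

Assumptions \ref{ass:basic} and \ref{ass:sep} then hold, with $\rho'=-\mu/\nu$ and $\rho^i=0$. Put $S=\log D$ and $\bar\gamma=\sup\max(|\gamma^A|,|\gamma^B|)$, and consider
$$\psi=f_1(S_T)1_{\{\tau^B>T\}}+f_2(S_{\tau^B-})1_{\{\tau^B\le T\}},\qquad f_1,f_2:\R\to[0,1].$$
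This claim is not $\Gc_T$-measurable in general, so Theorem \ref{thm:main} does not apply. Indeed, take constant coefficients with $\mu=\lambda^A=0$ and $\gamma^B\ne0$. Theorem \ref{thm:sharp}(ii) for the single firm B, with $W'$ viewed as a factor, gives continuous $f_1,f_2$ for which $F$ is not analytic at $0$.

\begin{Theorem}\label{thm:markov}
Under Assumption \ref{ass:markov}, suppose that $f_1$ and $f_2$ are $\ell$-Lipschitz. Then $F$ extends holomorphically to
$$\mathcal O=\Big\{\delta\in\C:\ |\im\delta|\,\big(\kappa+\bar\gamma\ell\,(1+|\re\delta|)\big)<\tfrac12\Big\}.$$
Moreover $p(\delta)=\sum_{n\ge1}x_n\delta^{n-1}$ for $|\delta|<1/(2\kappa+3\bar\gamma\ell)$, with $x_n$ given by \eqref{eq:rec}.
\end{Theorem}

\begin{proof}
Subtracting $1/2$ from the claim, we assume $|f_1|,|f_2|\le1/2$. In the first three steps we also assume that $f_1$ and $f_2$ have bounded derivatives of all orders.

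\step{First step: local solvability.} For the zero claim, \eqref{eq:bsde} reduces to a system of ordinary differential equations for a real function $Y^0(t,H^A,H^B)$. Its solution is global by comparison, since $\Hc$ is increasing in $u_J$ and bounded at $0$. We look for
$$Y_t=V(t,S_t,H^A_t)\ \text{ for }t<\tau^B,\qquad Y_t=\delta f_2(S_{\tau^B-})+Y^0(t,H_t)\ \text{ for }t\ge\tau^B .$$
Let $u=u[V]$ be the vector whose coordinates in $J$ are the jumps of this process at the two defaults, and whose noise coordinate is $u_K=\nu\,\partial_xV$ before $\tau^B$ and $0$ afterwards. For each value of $H^A$, let $P_{t,s}$ be the Gaussian transition operator of $S$ between defaults. The equation is
\begin{equation}\label{eq:mild}
V(t)=\delta P_{t,T}f_1+\int_t^TP_{t,s}\,\Hc_s(u[V](s))\,ds .
\end{equation}
We work in $C([0,T];BUC^1(\R))^2$, where $BUC^1$ consists of the bounded functions with a bounded uniformly continuous derivative. We restrict to the open set where
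\begin{equation}\label{eq:boot}
\sup|\im Y|<\tfrac12,\qquad\sup\|\im u\|_E<1,
\end{equation}
the suprema being taken over all times and states.

We have $\|\partial_xP_{t,s}f\|_\infty\le C(s-t)^{-1/2}\|f\|_\infty$. So the linearization of \eqref{eq:mild} is a Volterra equation with an integrable kernel. It is invertible, with a bound which depends on $V$ only through $\sup|q|$. By the implicit function theorem, a solution extends locally and holomorphically in the data $(\delta f_1,\delta f_2)$. Mollifying in $x$ and applying It\^o's formula, we see that
\begin{equation}\label{eq:bsde2}
dY=-\Hc(u)\,dt+u_K\,dW'+u_J\cdot dH,\qquad Y_T=\delta\psi,
\end{equation}
from any initial time and state.

\step{Second step: a bound on the linearization.} Define $\P'$ and $\Gamma$ as in \eqref{eq:Gamma}, with $W'$ in place of $W$, $\beta=\re q_K$ and $b=\im q_K$. All coefficients are bounded, so $\Gamma$ is a martingale and the solutions of the linearization of \eqref{eq:bsde2} satisfy \eqref{eq:rep} with $\alpha=0$. Put $\eta=\im Y$ and use the notation $v,x,\varphi$ of Proposition \ref{prop:H}, so that $b=\varphi_K$. By part (c) of that proposition, the $\P'$-drift of $|\Gamma|\cos\eta$, divided by $|\Gamma|$, is
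$$\tfrac12(\varphi_K^2-v_K^2)\cos\eta+\sum_J|q_i|\big[\cos(\eta+\varphi_i+x_i)-\cos(\eta+\varphi_i)+x_i\sin\eta\cos\varphi_i\big].$$
By \eqref{eq:boot} and part (a), both $\eta+\varphi_i$ and $\eta+v_i$ lie in $[-\pi/2,\pi/2]$. The cosine is concave there, so the bracket is at most $-x_i\cos\eta\sin\varphi_i$. Since $\im q\perp x$, we have $\sum_J|q_i|x_i\sin\varphi_i=-\varphi_Kx_K$. The displayed expression is thus at most $-\frac12x_K^2\cos\eta\le0$.

Suppose that $|\im\delta|\le\theta<1/2$. Then $|\eta_T|\le\theta/2$, and we obtain
\begin{equation}\label{eq:N}
\E'_t\,|\Gamma_T/\Gamma_t|\le N:=\frac1{\cos(\theta/2)}<1.1,\qquad\E'_t\,|\im(\Gamma_T/\Gamma_t)|\le\sqrt{N^2-1}\le\frac{N\theta}2 .
\end{equation}
The second bound follows from the first by Jensen's inequality in $\R^2$, because $\E'_t[\re(\Gamma_T/\Gamma_t)]=1$.

\step{Third step: continuation.} Fix $\delta\in\mathcal O$ and put $\theta=|\im\delta|$. We continue the solution from $0$ to $\re\delta$ along the real axis, where it is real, and then vertically to $\delta$. Along this path, \eqref{eq:rep} and \eqref{eq:N} give $|\partial_\delta Y|\le N/2$. Hence $Y$ is bounded and $|\im Y|\le N\theta/2<0.3$.

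Equation \eqref{eq:mild} commutes with translations in $x$. So $\partial_xV$ is the derivative of the solution when the data move in the direction $(\delta f_1',\delta f_2')$. By \eqref{eq:rep} and \eqref{eq:N} again,
$$|\partial_xV|\le N\ell|\delta|,\qquad|\im\partial_xV|\le N\ell\theta\,(1+|\re\delta|).$$
A circuit which involves a firm $i$ and the noise is proportional to $(1,-\gamma^i/\nu)$. Together with \eqref{eq:osc}, this gives
$$\|\im u\|_E\le\kappa N\theta+\bar\gamma\,|\im\partial_xV|\le N\theta\big(\kappa+\bar\gamma\ell(1+|\re\delta|)\big)<0.6 .$$
Thus the solution stays bounded and stays away from the boundary of \eqref{eq:boot}. By Lemma \ref{lem:unif} and the first step, it continues along the whole path. These paths depend continuously on $\delta$, so we obtain a holomorphic solution on $\mathcal O$.

\step{Fourth step: conclusion.} For Lipschitz payoffs, we mollify $f_1$ and $f_2$, which preserves all the bounds above. The vectors $u$ stay in a bounded convex subset of $\Tc$ on which $\Hc$ is uniformly Lipschitz. By Gronwall's lemma with the kernel $(s-t)^{-1/2}$, the solutions and their derivatives in $x$ converge for $t<T$, locally uniformly in $\delta$. The limit is a locally bounded holomorphic family of solutions of \eqref{eq:bsde2}.

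The proof of Proposition \ref{prop:verif} applies to \eqref{eq:bsde2}, with the bounded strategy whose exposure is $g(u)$. It gives $Y_0=\Pc(\delta\psi)$ for real $\delta$. The first step of the proof of Theorem \ref{thm:main} then identifies the Taylor coefficients. Finally, $\mathcal O$ contains the disc of radius $1/(2\kappa+3\bar\gamma\ell)\le1/2$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:H}]
Call a complex pair $(u,g)$ \emph{principal} if $u\in\Tc$, $g\in E$, \eqref{eq:foc} holds, and $\varphi=\im(u-g)$ satisfies $|\varphi_i|<\pi$ for $i\in J$. Real minimizers are principal. We write $v=\im u$ and $x=\im g$.

\step{First step: the phases.} For a principal pair, the vector $r=\im q$ belongs to $E^\perp$. Its coordinates are $r_i=|q_i|\sin\varphi_i$ on $J$ and $r_j=\varphi_j$ on $K$, so they have the same signs as those of $\varphi$. By \cite{Roc}, every real vector $r\in E^\perp$ is a finite sum of circuits $a$ which conform to it, meaning that $a_ir_i>0$ whenever $a_i\ne0$. Fix such a decomposition. Since $a\cdot x=0$, each of its circuits with $a_J\ne0$ satisfies
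\begin{equation}\tag{A.1}\label{eq:A1}
\sum_{i\in I}|a_i||\varphi_i|=a\cdot\varphi=a\cdot v\le\underline a\,\|v\|_E,\qquad\text{and so}\qquad\sum_{i\in J:\,a_i\neq0}|\varphi_i|\le\|v\|_E<\pi .
\end{equation}
Every $i\in J$ with $\varphi_i\ne0$ lies in one of these circuits. This gives (a) for all principal pairs.

\step{Second step: coercivity.} Put $D_i=q_i$ on $J$ and $D_j=1$ on $K$. We claim that
\begin{equation}\tag{A.2}\label{eq:A2}
\sum_{i\in I}(\re D_i-\varepsilon|D_i|)\,z_i^2\ge0\qquad\text{for all real }z\in E .
\end{equation}
It is enough to prove this with any $\varepsilon'\in(0,\varepsilon)$ in place of $\varepsilon$. The terms with $\varphi_i=0$ are nonnegative. For the others, put $\alpha_i=|\varphi_i|/(1-\varepsilon')$, and let $c_i=\cot\alpha_i$ on $J$ and $c_j=1/\alpha_j$ on $K$. On $J$ we have $\alpha_i<\pi$, and the concavity of the sine gives
$$\cot|\varphi_i|-\cot\alpha_i=\frac{\sin(\varepsilon'\alpha_i)}{\sin|\varphi_i|\,\sin\alpha_i}\ge\frac{\varepsilon'}{\sin|\varphi_i|}.$$
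Hence $\re D_i-\varepsilon'|D_i|\ge|r_i|c_i$, with equality on $K$. Since $|r_i|$ is the sum of the $|a_i|$ over the decomposition, it remains to show that $\sum_i|a_i|c_iz_i^2\ge0$ for each of its circuits. The sums below run over the support of $a$.

The inequality is clear unless some index of $J$, say $1$, has $\alpha_1=\pi-\beta$ with $0<\beta<\pi/2$. By \eqref{eq:A1}, $\sum_i|a_i|\alpha_i<\pi\underline a$. Since $|a_1|\ge\underline a$, we get $\sum_{i\ne1}|a_i|\alpha_i<\underline a\,\beta$. In particular $\alpha_i<\beta$ for the other indices of $J$. By the convexity of the tangent, $0<1/c_i\le\alpha_i\tan\beta/\beta$ for all $i\ne1$. Thus $\sum_{i\neq1}|a_i|/c_i\le|a_1|\tan\beta$. From $a\cdot z=0$ and the Cauchy--Schwarz inequality,
$$a_1^2z_1^2\le|a_1|\tan\beta\,\sum_{i\neq1}|a_i|c_iz_i^2 .$$
As $c_1=-\cot\beta$, this is the required inequality.

\step{Third step: continuation.} If $E=\{0\}$, then $g=0$ and (b) is immediate. Otherwise, let $G$ be a real matrix whose $n\le d$ columns form a basis of $E$, and let $D=\operatorname{diag}(D_i)$. In this basis, the Jacobian of \eqref{eq:foc} with respect to $g$ is $-G^\top DG$. If $P$ is positive definite and $Q$ is real symmetric, then $|\det(P+\ii Q)|\ge\det P$. So \eqref{eq:A2} implies
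$$|\det(G^\top DG)|\ge\varepsilon^n\det(G^\top|D|G)>0 .$$
A principal pair therefore extends to a local holomorphic branch $g(u)$.

By Cramer's rule and the Cauchy--Binet formula (see \cite{BT}), the derivative of this branch in a direction $w$ is
$$G(G^\top DG)^{-1}G^\top Dw=\sum_Sp_S\,g^S,\qquad p_S=\frac{\det(G_S)^2\prod_{i\in S}D_i}{\det(G^\top DG)} .$$
Here $S$ runs over the sets of $n$ rows for which $G_S$ is invertible, and $g^S$ is the element of $E$ which agrees with $w$ on $S$. We have $\sum_Sp_S=1$ and $\sum_S|p_S|\le\varepsilon^{-n}$. If $i\in J\setminus S$, there is a circuit $a$ supported in $S\cup\{i\}$ with $a_i\ne0$. It satisfies $a_i(w_i-g^S_i)=a\cdot w$, so $|w_i-g_i^S|\le\|w\|_E$. This gives (b).

Along a compact path in $\Tc$, the derivative of the branch is therefore bounded. By (a), the branch remains principal, also in the limit. So it continues along the whole path. Since $\Tc$ is convex, the monodromy theorem extends the real minimizer to all of $\Tc$. Substituting it in \eqref{eq:H} extends $\Hc$, and \eqref{eq:foc} gives $\nabla\Hc=q$.

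\step{Fourth step: the imaginary part.} From \eqref{eq:H},
$$\im\Hc=\sum_J(\im q_i+\hat\lambda_ix_i)+\sum_K(\varphi_j\re q_j+\rho'_jx_j).$$
The real part of \eqref{eq:foc} gives $(\hat\lambda,\rho')\cdot x=\re q\cdot x$, and (c) follows.

Under the hypotheses of (d), the terms of (c) with $\varphi_i=0$ equal $|q_i|v_i\ge0$. The others equal $r_i(1+x_i\cot\varphi_i)$. It is thus enough to prove that $\sum_{J}a_i(1+x_i\cot\varphi_i)\ge0$ for each circuit of the decomposition. Since $v_K=0$, we have
$$\sum_Ja_ix_i=-\sum_Ka_jx_j=\sum_K|a_j||\varphi_j|\ge0 .$$
So it suffices to find a constant $b\ge0$ such that
\begin{equation}\tag{A.3}\label{eq:A3}
a_i\big[1+(v_i-\varphi_i)(\cot\varphi_i-b)\big]\ge0\qquad\text{for all }i\in J\text{ with }a_i\ne0 .
\end{equation}
The function $\chi(t)=1/t-\cot t$, with $\chi(0)=0$, is increasing on $[0,\pi)$. Let $\beta$ be the largest $|\varphi_i|$ among the $i\in J$ with $a_i<0$, or $0$ if there is none. Take $b=\chi(\beta)$.

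If $a_i<0$, write $\varphi_i=-t$ with $0<t\le\beta$. Then $\cot t+b\ge1/t$, so the bracket in \eqref{eq:A3} is $1-(v_i+t)(\cot t+b)\le0$.

If $a_i>0$, write $\varphi_i=t>0$. By \eqref{eq:A1}, $t+\beta<\pi$. The bracket is affine in $v_i\in[0,\pi]$. At $v_i=0$ it equals $t(\chi(t)+b)\ge0$. At $v_i=\pi$ it equals $(\pi-t)(\chi(\pi-t)-\chi(\beta))\ge0$. This proves \eqref{eq:A3}, and hence (d).
\end{proof}

\end{document}
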